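# Dynamic Pricing with Limited Price Changes and a Continuum of Demand Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When demand is one of finitely many functions that prices can tell apart, a seller facing $n$ customers can hold her regret to $O(\log^{(m)} n)$ with $m$ price changes. We determine what replaces this law when the candidates form a continuum. Prices come from a finite ladder, inventory is unlimited, and demand has one smooth parameter about which every price is informative. We assume that the parameter values at which two prices tie for optimality are nondegenerate, that the prior has a positive Lipschitz density near them, and that no price takes part in every tie.

The optimal Bayesian regret is then of order $n^{1/3}$ with one change, $\log^2 n$ with two, and $\log n\cdot\log(2+(\log n)/m)$ uniformly over $m\ge3$. For each fixed $m\ge3$ we compute it up to an additive $O(\log n)$, which is the order of the unconstrained regret. For fixed $m\ge4$ the leading term is $\kappa\log n\log\log n$, with an explicit $\kappa$ that does not depend on $m$. The iterated logarithm reappears in a lower-order term. For fixed $m\ge2$ we also characterize, without a prior and up to constant factors, the regret guarantees attainable near the ties.

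## 1 Introduction

A seller can learn how demand responds to price by trying prices, but many sellers may revise a price only a few times. Simchi-Levi, Wang and Weinstein (2014) asked what this restriction costs. Suppose that demand is one of finitely many known functions, and that their optimal prices tell them apart. Then $m$ changes over $n$ customers leave a regret of order $\log^{(m)}n$, the $m$-fold logarithm (see also Cheung et al. 2017). A handful of changes is thus almost as good as complete freedom.

A finite list of demand functions usually stands in for a continuum, and the conclusion might seem to depend on that simplification. With one continuous parameter and an interval of prices, the known regret rate for $m$ changes is $n^{1/(m+1)}$ (Chen and Chao 2019, Chen et al. 2020). That comparison, however, enlarges the set of possibly optimal prices along with the set of demand functions. Retail prices typically come from a short ladder, such as 9.99, 14.99 and 19.99. We keep the ladder finite and let demand vary continuously.

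The new difficulty comes from *ties*, the parameter values at which two prices earn the same maximal revenue. Close to a tie, the data favor first one price and then the other, on each of about $\log n$ time scales. The seller must ration $m$ changes among these scales without knowing which one will settle the matter.

We solve this problem when there is one unknown parameter and every price is informative about it. The ties are assumed nondegenerate, with a positive Lipschitz prior density near each. If no single price takes part in all ties, the optimal Bayesian regret has the following orders.

| Price changes | $0$ | $1$ | $2$ | any $m\ge3$ | unlimited |
|---|---|---|---|---|---|
| Regret | $n$ | $n^{1/3}$ | $\log^2n$ | $\log n\cdot\log\left(2+\frac{\log n}{m}\right)$ | $\log n$ |

Three changes therefore come within a factor $\log\log n$ of unrestricted pricing, and removing that factor takes order $\log n$ changes. The gain comes from timing. If the dates of the changes are fixed in advance, the regret is $\Omega(n^{1/(m+1)})$ even on a ladder.

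Our main theorem is more precise. For fixed $m\ge4$ it gives the optimal regret as

$$\log n\sum_{\text{ties }b}\kappa_b\Big[\log\log n+\tfrac12\log\log\log n+\log^{(j_b)}n\Big]+O(\log n).$$

The weights $\kappa_b$ are explicit. The first two terms are the cost of guarding against chance fluctuations on every time scale, and no fixed budget removes them. The third is the iterated logarithm of the finite model. Its depth $j_b$ grows by one with each price change if the two tied prices are equally informative, and by one with every *two* changes otherwise.

§2 discusses earlier work and §3 sets up the model. §4 characterizes the attainable regret guarantees and derives the table. §5 proves the main theorem. §6 applies it to the choice of the initial price and shows that two features of the model cannot be dropped. Supporting proofs are in the Appendix.

## 2 Related Literature

Harrison et al. (2012) obtain bounded regret for two demand hypotheses when price changes are free. Simchi-Levi et al. (2014) and Cheung et al. (2017) add the budget on changes. Lemma 1 and the nested confidence levels of Heuristic A below adapt their iterated-logarithm argument to hypotheses that approach each other.

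For one continuous parameter and free changes, logarithmic regret is due to Broder and Rusmevichientong (2012), in their well-separated case. Mersereau et al. (2009) obtain logarithmic Bayes risk for finitely many actions tied together by a scalar. Broder (2011) asks how many prices preserve the unconstrained rate. Chen and Chao (2019) and Chen et al. (2020) impose a budget in models with replenishment, Perakis and Singhvi (2024) treat nonparametric demand, and Simchi-Levi and Xu (2023) find the minimax regret of bandits with a switching budget. Our concern is the Bayesian regret on a ladder, which is governed by parameters arbitrarily close to a tie.

The closest techniques come from sequential analysis with a *single* irreversible decision. The orders $n^{1/3}$ and $\log^2n$ correspond to the testing problem of Chernoff (1961) and to the clinical trial problem of Anscombe (1963), analyzed by Lai et al. (1980). Farrell (1964) found the $\log\log$ cost of not knowing the size of an effect. Chen et al. (2017) refined it to an entropy bound, and Lemma 2 is a counterpart of that bound for policies that may reverse themselves. A correction like our term with coefficient $\frac12$ appears in Pollak (1978) for one-sided tests, and Lerche (1986) studies Bayes tests of power one. The results here for three or more changes, and the characterization in Theorem 1, concern the interaction of successive reversible decisions. To our knowledge they are new.

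## 3 Problem Formulation and Assumptions

A seller with unlimited inventory meets one customer in each period $t=1,\dots,n$. She posts a price $p_t$ from a finite set $\mathcal P$. The customer buys ($X_t=1$) with probability $\varphi_\theta(p_t)$ and otherwise leaves ($X_t=0$). The unknown $\theta$ lies in a compact interval $\Theta\subset[0,1]$. Write $r_\theta(p)=p\varphi_\theta(p)$.

**Assumption 1 (discriminative prices).** For each $p$, the map $\theta\mapsto\varphi_\theta(p)$ is twice continuously differentiable, takes values in $(0,1)$, and has a nowhere vanishing derivative $\dot\varphi_\theta(p)$.

**Assumption 2 (nondegenerate ties).** The set $B$ of parameters with more than one optimal price is finite, nonempty and interior to $\Theta$. At each $b\in B$ the set $\mathcal P_b$ of optimal prices has exactly two members $p,p'$, and $g_b:=|\dot r_b(p)-\dot r_b(p')|>0$.

**Assumption 3 (prior).** Near each tie, the prior has a positive Lipschitz density $q$. Elsewhere it is arbitrary.

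**Assumption 4 (rich ladder).** No price belongs to every $\mathcal P_b$.

Assumption 4 holds, for example, if the optimal price is monotone in $\theta$ and takes at least four values. It is not needed in §5.

### 3.1 Regret of Policies

Let $\mathcal F_t$ be the history through period $t$, including any private randomization. A policy $\pi$ chooses $p_{t+1}$ as a function of $\mathcal F_t$. It has *$m$ changes* if $p_{t+1}\ne p_t$ for at most $m$ values of $t$ on every path. A *run* is a maximal stretch of periods with the same price. The regret under $\theta$ is

$$\Delta_\theta^\pi=\mathbb E^\pi_\theta\sum_{t=1}^n\Big(\max_{p\in\mathcal P}r_\theta(p)-r_\theta(p_t)\Big).$$

Its prior mean is the Bayesian regret. Let $\Delta^*_{n,m}(p)$ be the least Bayesian regret with $m$ changes and initial price $p$, and let $\Delta^*_{n,m}=\min_p\Delta^*_{n,m}(p)$. Deterministic policies attain these minima.

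Throughout, $U=\log n$ and $N=\lfloor\log_4n\rfloor$. We set $\log^{(0)}x=\max\{1,x\}$ and $\log^{(k)}x=\max\{1,\log\log^{(k-1)}x\}$. Positive constants $c,C$ may change from line to line. They depend on the model and, unless we say otherwise, on $m$, but never on $n$. We write $x\asymp y$ for $cy\le x\le Cy$. Except in Lemma 1, $n$ is sufficiently large.

### 3.2 Reduction to a Single Tie

Fix a small $\delta=2^{-i_0}$ such that the intervals $[b-\delta,b+\delta]$ are disjoint subsets of $\Theta$. Near a given tie, write $\theta=b+\mu$ with $|\mu|\le\delta$, index probabilities and regrets by $\mu$, and put $g=g_b$. Let $p^+$ and $p^-$ be the tied prices that are optimal for $\mu>0$ and $\mu<0$. We call the other prices *outside* prices, and we call any suboptimal price *wrong*.

The wrong tied price loses $g|\mu|(1+O(\mu))$ per period. An outside price loses at least $c$. For $\mu>0$ define

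$$y(\mu)=\mu\,(\Delta_\mu+\Delta_{-\mu}).$$

The Fisher information and the score at the tie are

$$I(p)=I_b(p)=\frac{\dot\varphi_b(p)^2}{\varphi_b(p)(1-\varphi_b(p))},\qquad Z_t=\frac{\dot\varphi_b(p_t)\,(X_t-\varphi_b(p_t))}{\varphi_b(p_t)(1-\varphi_b(p_t))}.$$

The score is bounded. Its conditional mean is $I(p_t)\mu(1+O(\mu))$, and under $\mu=0$ its conditional variance is $I(p_t)$. The Kullback–Leibler divergence of one observation under $\mu$ from one under $0$ is $\mathrm{kl}_p(\mu)=\frac12I(p)\mu^2(1+O(\mu))$. We take $\delta$ small enough that all these factors $1+O(\mu)$ lie in $[\frac12,2]$.

The chain rule and Pinsker's inequality give, for stopping times $\tau$ and fixed times $t$,

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)\big|_{\mathcal F_\tau}\le C(\mu-\nu)^2\,\mathbb E_\mu\tau,\qquad \mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\big|_{\mathcal F_t}\le C|\mu-\nu|\sqrt t.\tag{1}$$

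We also use the maximal Azuma–Hoeffding inequality. If a martingale $M$ starts at zero and has increments bounded by $\gamma$, then

$$\mathbb P(M_t\ge\epsilon t\text{ for some }t\ge s)\le\exp(-s\epsilon^2/2\gamma^2).\tag{2}$$

All our policies begin with the same step.

**Localization.** Hold the initial price for $\lceil CU\rceil$ periods. Let $\hat\theta$ be the parameter whose purchase probability is closest to the observed frequency. If $\hat\theta$ is at least $\delta/2$ from every tie, post its optimal price from then on. Otherwise discard the data, restart the clock, and follow a *local policy* for the nearest tie.

By Assumption 1 and (2), $|\hat\theta-\theta|<\delta/2$ with probability at least $1-1/n$ when $C$ is large. The optimal price is constant between consecutive ties. Hence the regret is at most $CU$, plus the regret of the local policy for $b$ if $|\theta-b|\le\delta$. We analyze local policies over a full $n$ periods, which only overstates their regret.

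## 4 The Order of the Regret

### 4.1 Attainable Regret Guarantees

The budget limits the seller in two ways. The first acts at each distance from a tie separately.

**Lemma 1.** *Under Assumptions 1 and 2, let $n\ge1$, $0<\mu\le\delta$, and consider a policy with $k$ changes. For a constant $c$ that may depend on $k$:*

*(i) $1+y(\mu)\ge c\log^{(k)}(n\mu^2)$.*

*(ii) If $k\ge1$ and the initial price is outside, then $1+y(\mu)\ge c\min\{1/\mu,\ \log^{(k-1)}(n\mu^2)\}$.*

The second links different distances. A policy that reacts quickly at some distance must sometimes react to noise at the corresponding time, and it cannot afford to do so often.

**Lemma 2.** *Under Assumptions 1 and 2, choose $\mu_i\in(2^{-i-1},2^{-i}]$ for $i_0\le i\le N$. Every policy with $m\ge1$ changes satisfies*

$$y(\mu_i)\ge c\ \text{ for all }i,\qquad\sum_ie^{-C(1+y(\mu_i))}\le m,$$

*where $c$ and $C$ do not depend on $m$.*

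These turn out to be the only obstacles. Let $\Theta_i$ be the set of parameters whose distance from $B$ lies in $(2^{-i-1},2^{-i}]$. Call a family of numbers $(h_i)$ *$k$-admissible* if

$$\sum_ie^{-h_i}\le1\qquad\text{and}\qquad h_i\ge\log^{(k)}(n4^{-i})\ \text{ for every }i.$$

**Heuristic A** (local, given $h_0,\dots,h_N$). Start at a tied price. Within each run, let $\bar Z_t$ be the average of $Z/I$ over the first $t$ periods of that run. With $j\ge1$ changes left, put

$$t_{i,j}=\big\lceil K4^i\big(h_i+\log^{(j)}(n4^{-i})\big)\big\rceil,$$

where $K$ is a large constant. Move from $p^-$ to $p^+$ as soon as some $i$ has $t\ge t_{i,j}$ and $\bar Z_t\ge2^{-i-3}$. Move from $p^+$ to $p^-$ by the same rule applied to $-\bar Z_t$.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold, and fix $m\ge2$.*

*(a) If $(h_i)_{0\le i\le N}$ is $(m-1)$-admissible, then some policy with $m$ changes has $\Delta_\theta\le C(2^ih_i+\log n)$ for all $i\le N$ and $\theta\in\Theta_i$. For the remaining $\theta$ it has $\Delta_\theta\le C\sqrt n$.*

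*(b) Conversely, for every policy with $m$ changes, the numbers $h_i=C(1+2^{-i}\sup_{\Theta_i}\Delta_\theta)$, indexed by the $i$ with $\log n\le2^i\le\sqrt n$, are $(m-1)$-admissible.*

In the range covered by (b), the term $\log n$ in (a) is at most $2^ih_i$. The two parts therefore match there up to a constant factor.

*Proof.* (a) After localization, move to a tied price and use Heuristic A with $m-1$ changes. If $|\mu|\le2^{-N-1}$, the local regret is at most $Cn|\mu|\le C\sqrt n$. Otherwise let $2^{-l-1}<|\mu|\le2^{-l}$ and put $x=n4^{-l}$. The mean of $\bar Z_t$ has the sign of $\mu$ and magnitude at least $2^{-l-2}$.

Suppose $j\ge1$ changes are left. By (2), a run at the wrong price has expected length at most

$$t_{l,j}+\sum_{t\ge1}e^{-ct4^{-l}}\le C4^l(h_l+\log^{(j)}x).$$

A run at the right price is abandoned with probability at most

$$\sum_i\exp\Big(-cK\big(h_i+\log^{(j)}(n4^{-i})\big)(1+4^{i-l})\Big).$$

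We have $(1+4^{i-l})\log^{(j)}(n4^{-i})\ge\log^{(j)}x$. For $i\le l$ this is monotonicity. For $i>l$ it follows from $\log^{(j)}x\le\log^{(j)}(x/z)+\log z$ with $z=4^{i-l}$. If $cK\ge1$, the probability is thus at most $e^{-\log^{(j)}x}\le1/\log^{(j-1)}x$.

Let $2^lW_j$ and $2^lG_j$ be the regrets with $j$ changes, starting from the wrong and the right price. Then $G_0=0$, $W_0\le Cx$, and

$$W_j\le C(h_l+\log^{(j)}x)+G_{j-1},\qquad G_j\le W_{j-1}/\log^{(j-1)}x.$$

Since $h_l\ge1$, induction gives $G_j\le Ch_l$ and $W_j\le C(h_l+\log^{(j)}x)$. At $j=m-1$ both are at most $Ch_l$.

(b) By Assumption 4, there is a tie for which the initial price is outside with probability at least $1/|B|$. At that tie take $\mu_i=2^{-i}$, so that $y(\mu_i)\le2^{1-i}\sup_{\Theta_i}\Delta_\theta$. Lemma 2 gives the first condition of admissibility once $C$ is large. Lemma 1(ii) gives the second, because $2^i\ge\log n\ge\log^{(m-1)}(n4^{-i})$. □

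For example, $h_i=2\log^{(1)}(n4^{-i})$ is $1$-admissible. Two changes therefore give worst-case regret $O(\sqrt n)$. By Lemma 2 at $i=N$, no number of changes improves this order.

### 4.2 Bayesian Regret for Every Budget

**Theorem 2.** *Under Assumptions 1–4, $\Delta^*_{n,0}\asymp n$, $\Delta^*_{n,1}\asymp n^{1/3}$ and $\Delta^*_{n,2}\asymp\log^2n$. For all $m\ge3$,*

$$\Delta^*_{n,m}\asymp\log n\cdot\log\Big(2+\frac{\log n}m\Big),$$

*with constants that do not depend on $m$.*

*Proof.* At any tie, the Bayesian regret is at least $c\int_0^\delta y(\mu)\,d\mu/\mu$. For $m=0$, apply Lemma 1(i). For $m=1,2$, take a tie for which the initial price is outside and apply Lemma 1(ii). When $m=1$, it gives $y\ge cn^{1/3}$ on $[n^{-1/3},2n^{-1/3}]$. When $m=2$, it gives $y\ge cU$ on $[n^{-1/4},1/U]$.

For general $m$, put $M=N-i_0+1$ and $\mu_i=z2^{-i}$ with $z\in(\frac12,1]$. Lemma 2 and Jensen's inequality give $C\sum_i(1+y(\mu_i))\ge M\log(M/m)$. Since also $y(\mu_i)\ge c$,

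$$\sum_iy(\mu_i)\ge cM\max\{1,\log(M/m)\}.$$

Integrating against $dz/z$ completes the lower bounds.

For the upper bounds, $\Theta_i$ has prior mass at most $C2^{-i}$. The policy of Theorem 1(a) therefore has Bayesian regret at most $C(U+\sum_ih_i)$. The choice $h_i=U$ is $1$-admissible and settles $m=2$. The choice $h_i=\log U$ is $2$-admissible, and the resulting three-change policy settles $3\le m<\sqrt U$. The case $m=0$ is trivial. The cases $m=1$ and $m\ge\sqrt U$ are treated in the Appendix. □

## 5 Exact Asymptotics

### 5.1 The Main Result

Theorem 2 does not separate one fixed budget $m\ge3$ from another. To do so, define

$$\beta=\log U+\tfrac12\log\log U,\qquad \psi(x)=\begin{cases}x,&x\le\beta,\\ \beta+\log(1+x-\beta),&x>\beta.\end{cases}$$

Fix a tie $b$. For a tied price $p$, let $p'$ be the other tied price. Define $\rho_k=\rho_k^b$ by

$$\rho_1(p)=U,\qquad\rho_k(p)=\frac{\psi\big(I(p)\rho_{k-1}(p')\big)}{I(p)}\quad(k\ge2).\tag{3}$$

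For an outside price $o$, put $\rho_k(o)=\min_{\mathcal P_b}\rho_{k-1}$ when $k\ge3$. As a convention for the proof, put $\rho_2(o)=\max_{\mathcal P_b}\rho_2$.

The function $\psi$ is increasing and $1$-Lipschitz, and $\min\{x,\beta\}\le\psi(x)\le x$. Induction shows that $\rho_k\asymp\log U$ for $2\le k\le m$. It also shows that $\rho_k(p)\le\min\{\rho_{k-1}(p),\rho_{k-1}(p')\}$ for tied $p$. In particular,

$$\rho_k(o)\ge\max_{\mathcal P_b}\rho_k\qquad(k\ge2).\tag{4}$$

Replacing $\rho_1=U$ by $DU$, for a constant $D$, changes $\rho_2,\dots,\rho_m$ by $O(1)$.

**Heuristic B** (local, from a tied price with $k\ge2$ changes). Compute (3) from $\rho_1=DU$, with $D$ large. Let $a_0,\dots,a_k$ alternate between the tied prices, starting from the current one. For $j<k$ put $w_j=\rho_{k-j}(a_j)$ and $H_j=I(a_j)w_j$. Keep the cumulative statistics

$$S_t=\sum_{s\le t}Z_s,\qquad V_t=U+\sum_{s\le t}I(p_s).$$

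If $a_j=p^-$, end run $j$ when $S_t\ge\sqrt{2H_jV_t}$. If $a_j=p^+$, end it when $S_t\le-\sqrt{2H_jV_t}$. Run $k$ lasts to the horizon.

The heuristic is a repeated significance test whose threshold depends on the remaining budget. It does not use the prior.

**Theorem 3.** *Under Assumptions 1–3, for every fixed $m\ge3$ and every initial price $p$,*

$$\Delta^*_{n,m}(p)=\log n\sum_{b\in B}q(b)\,g_b\,\rho^b_m(p)+O(\log n).$$

*This is attained by localization followed by Heuristic B. If $p$ is outside, one change is first spent on moving to the tied price that minimizes $\rho_{m-1}$.*

To solve the recursion, let $I_b^*=\max_{\mathcal P_b}I_b$ and $\kappa_b=q(b)g_b/I_b^*$. Put $k_b=m$ if $p$ is a most informative member of $\mathcal P_b$, and $k_b=m-1$ otherwise. Put $j_b=k_b$ if the two tied prices have equal Fisher information, and $j_b=\lfloor(k_b+3)/2\rfloor$ otherwise.

**Corollary 1.** *Under Assumptions 1–3, for every fixed $m\ge4$,*

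$$\Delta^*_{n,m}(p)=\log n\sum_{b\in B}\kappa_b\Big[\log^{(2)}n+\tfrac12\log^{(3)}n+\log^{(j_b)}n\Big]+O(\log n).$$

*In particular $\Delta^*_{n,m}\sim\kappa\log n\log\log n$, where $\kappa=\sum_b\kappa_b$.*

*Proof.* At either tied price, $I\rho_2=\beta+\log^{(2)}n+O(1)$. Moreover,

$$\psi\big(\beta+\log^{(j)}n+O(1)\big)=\beta+\log^{(j+1)}n+O(1).$$

This settles the case of equal information.

Now let the tied prices $a,a'$ satisfy $\lambda=I(a)/I(a')>1$. Then $I^*\rho_2(a')\sim2\lambda\log U$ and $I^*\rho_3(a')\sim\min\{2,\lambda\}\log U$. Both exceed $\beta$ by an amount of order $\log U$. Hence $I^*\rho_3(a)$ and $I^*\rho_4(a)$ both equal $\beta+\log^{(3)}n+O(1)$.

For $k\ge4$ we have $I(a')\rho_{k-1}(a)\le I(a')\rho_3(a)<\beta$, so $\rho_k(a')=\rho_{k-1}(a)$. It follows that $I^*\rho_k(a)=\psi(I^*\rho_{k-2}(a))$ for $k\ge5$, and therefore

$$I^*\rho_k(a)=\beta+\log^{(\lfloor(k+3)/2\rfloor)}n+O(1).$$

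Finally, for $m\ge4$ every price other than $a$ has $\rho_m=\rho_{m-1}(a)$. □

The identity $\rho_k(a')=\rho_{k-1}(a)$ explains why two changes are needed per logarithm. While the evidence is ambiguous, the seller prefers to wait at the more informative price. A false alarm then costs one change to leave that price and another to return.

### 5.2 Proof of the Upper Bound

**Lemma 3.** *Let $0\le\mu\le\delta$, $1\le H\le C\log U$ and $U\le A\le A'$. Under any policy,*

$$\mathbb P_\mu\big(S_t\le-\sqrt{2HV_t}\text{ for some }t\text{ with }A\le V_t\le A'\big)\le C\big(1+\log(A'/A)\big)\sqrt H\,e^{-H}.$$

*The same holds with the signs of $\mu$ and $S_t$ reversed.*

In Heuristic B, $H_j\asymp\log U$ for $j\le k-2$, $H_{k-2}\ge2\log U$, and $H_{k-1}=I(a_{k-1})DU$. Fix $\mu\in[n^{-1/2},\delta]$, so that the wrong price is $p^-$.

*Step 1: one wrong run.* Let $\sigma$ be a stopping time, and suppose period $\sigma+1$ belongs to a run $j<k$ at $p^-$. Let $\tau\le n$ be the end of that run, and put $x=\mathbb E_\mu[V_\tau-V_\sigma\mid\mathcal F_\sigma]$.

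The run begins with $S\le0$ and the scores are bounded, so $S_\tau\le\sqrt{2H_jV_\tau}+C$. Write the mean score as $I(p^-)\mu'$, where $\mu'=\mu(1+O(\mu))$. Wald's identity and Jensen's inequality give

$$\mu'x\le\sqrt{2H_jx}+Y_\sigma,\qquad Y_\sigma=\sqrt{2H_jV_\sigma}+|S_\sigma|+C.$$

Since $\sqrt{2H_jx}\le\mu'x/2+H_j/\mu'$, we get $\mu'x\le2H_j/\mu'+2Y_\sigma$. The rest of the run has conditional expected length $x/I(p^-)$. Its conditional regret is therefore at most

$$\frac{2gw_j}\mu+CH_j+CY_\sigma.\tag{5}$$

*Step 2: the whole horizon.* Put $s=\lfloor(\mu U)^{-2}\rfloor$, and let $J$ be the index of the run containing period $s+1$. The regret has four sources.

1. The first $s$ periods cost at most $C\mu s\le C/\mu$.

2. If run $k$ is wrong, entering it requires $S_t\le-\sqrt{2H_{k-1}V_t}$ for some $t\le n$. By (2) and a union bound, this has probability at most $ne^{-cDU}\le1/n$. The cost is at most $C$.

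3. For the rest of run $J$, apply (5) at $\sigma=s$. Here $\mathbb E_\mu Y_s\le CU+C/\mu$. By (1), $\mathbb P_\mu$ and $\mathbb P_0$ are within total variation $C/U$ on $\mathcal F_s$. Since $w_j\le CU$, the cost is at most
$$\frac{2g}\mu\,\mathbb E_0[w_J;\ J<k,\ a_J=p^-]+\frac C\mu+CU.$$

4. A wrong run $j<k$ may follow a change at a time $\sigma>s$. This requires $S_\sigma\le-\sqrt{2H_{j-1}V_\sigma}$. By (2),
$$\mathbb P_\mu(S_t\le0\text{ for some }t\ge z)\le e^{-c\mu^2z}.\tag{6}$$
Use Lemma 3 up to time $U^2/\mu^2$ and (6) afterwards. The event has probability at most $C(\log U)^{3/2}e^{-H_{j-1}}+e^{-cU^2}$, which is at most $C/(H_{j-1}+H_j)$.

   On this event $|S_\sigma|\le\sqrt{2H_{j-1}V_\sigma}+C$, so (5) is at most $C(H_{j-1}+H_j)/\mu+C\mu V_\sigma$. Also $\sigma$ is at most the last time at which $S_t\le0$, whose mean is at most $C/\mu^2$ by (6). The cost is at most $C/\mu+CU$.

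The same bounds hold under $-\mu$, with $p^+$ in place of $p^-$. Adding them gives

$$\Delta_\mu+\Delta_{-\mu}\le\frac{2g}\mu\,\mathbb E_0[w_J;\ J<k]+\frac C\mu+CU.\tag{7}$$

*Step 3: the thresholds.* The $w_j$ are nondecreasing, so

$$\mathbb E_0[w_J;\ J<k]\le w_0+\sum_{j\le k-2}(w_{j+1}-w_j)\,\mathbb P_0(J>j).$$

Put $x_j=I(a_j)w_{j+1}-\beta$. If $x_j\le0$, then $w_{j+1}=w_j$. Otherwise $w_{j+1}-w_j\le Cx_j$ and $e^{H_j}=(1+x_j)U\sqrt{\log U}$. In that case Lemma 3 gives

$$\mathbb P_0(J>j)\le CU\sqrt{H_j}\,e^{-H_j}\le \frac{C}{1+x_j}.$$

Hence $\mathbb E_0[w_J;\ J<k]\le w_0+C$.

Multiply (7) by $q(b)+C\mu$ and integrate over $[n^{-1/2},\delta]$. The result is at most $q(b)gw_0U+CU$. The range $|\mu|<n^{-1/2}$ adds $O(1)$. Since $w_0=\rho_m(p)+O(1)$, summing over the ties proves the upper bound. □

### 5.3 Proof of the Lower Bound

We measure distance from the tie by $u=\log(n\mu^2)$. A run of length $T$ reveals almost nothing about parameters with $u\le\log(n/T)-2\log U$. The next lemma gives the cost of shrinking this unresolved range.

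**Lemma 4.** *Fix a price $a$, a sign and $\varepsilon>0$, and put $\mu(u)=\pm n^{-1/2}e^{u/2}$. Let $T\in\{1,\dots,n\}$ be a stopping time for observations at $a$. Let $H\asymp\log U$ and $0\le v\le U-2\log U$, and put*

$$v'=\max\big\{0,\ \min\{v,\ \log(n/T)-2\log U\}\big\}.$$

*Then*

$$\int_0^v\min\big\{H,\ \mathrm{kl}_a(\mu(u))\,\mathbb E_{\mu(u)}T\big\}\,du\ \ge\ \mathbb E_0\Big[H(v-v')-\varepsilon e^{H-\beta}\frac{v'^2}U\Big]-C_\varepsilon U.$$

Fix a tie and a deterministic policy with $m$ changes and initial price $p$. Put $v_0=U-2\log U$ and

$$R=\frac1{2g}\int_0^{v_0}y\big(n^{-1/2}e^{u/2}\big)\,du.$$

The parameters with $n^{-1/2}\le|\mu|\le1/U$ contribute at least $(1-C/U)\,q(b)gR$ to the Bayesian regret. It suffices to show that $R\ge\rho_m(p)U-CU$.

*Step 1: notation.* Let run $j$ start after period $\tau_j$, use price $a_j$ and last $T_j$ periods. Obtain $v_{j+1}$ from $v_j$ and $T_j$ as $v'$ is obtained in Lemma 4.

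If the horizon ends before run $j\le m-1$ starts, some earlier run has length at least $n/m$, so the sequence has already reached zero. In that case put $v_{j+1}=0$ and let $a_j$ be any price other than $a_{j-1}$.

For $j\le m-2$ put $w_j=\rho_{m-j}(a_j)$. Put $H_j=I(a_j)w_j$ if $a_j$ is tied, and $H_j=\beta$ if it is outside. In both cases $w_j\asymp H_j\asymp\log U$.

*Step 2: the regret of each run.* Let $\mu=n^{-1/2}e^{u/2}$, and suppose that $0<u\le v_j$. Then $\mu\le1/U$ and

$$\tau_j\le m(\mu U)^{-2}\le n/2.\tag{8}$$

For $j\le m-2$, choose $\nu=\pm\mu$ so that $a_j$ is wrong, with the sign depending only on $a_j$. The conditional regret of run $j$ under $\nu$, multiplied by $\mu/2g$, is at least $(1-C/U)\,\xi_j(u)$, where

$$\xi_j(u)=\frac{w_j}{H_j}\min\big\{H_j,\ \mathrm{kl}_{a_j}(\nu)\,\mathbb E_\nu[T_j\mid\mathcal F_{\tau_j}]\big\}.$$

For a tied price this follows from the expansions in §3.2. For an outside price it holds because the loss per period is at least $c$, while $\mathrm{kl}_{a_j}(\nu)/\mu\le C/U$.

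For $j=m-1$, consider all periods after $\tau_{m-1}$. Let $\xi^\pm(u)$ be their conditional regret under $\pm\mu$, multiplied by $\mu/2g$ and capped at $U$. One change and at least $n/2$ periods remain. Lemma 1(i) gives $\xi^+(u)+\xi^-(u)\ge2c_1u-C$ for some $c_1>0$.

Each of these variables lies in $[0,U]$. By (8), its product with $\mathbf 1\{u\le v_j\}$ is determined by time $m(\mu U)^{-2}$. So by (1), we may replace its expectation under $\pm\mu$ by its expectation under $0$, at a cost of at most $C$. We do this for each sign separately.

Now integrate over $u$ and apply Lemma 4 conditionally on each $\mathcal F_{\tau_j}$. We obtain

$$R\ge\mathbb E_0\Big[\sum_{j=0}^{m-2}\Big(w_j(v_j-v_{j+1})-C\varepsilon e^{H_j-\beta}\frac{v_{j+1}^2}U\Big)+c_1v_{m-1}^2\Big]-C_\varepsilon U,\tag{9}$$

where $C$ and $c_1$ do not depend on $\varepsilon$.

*Step 3: a pathwise bound.* We claim that

$$w_{j+1}-w_j\ge c\,e^{H_j-\beta}-C\qquad(j\le m-3).\tag{10}$$

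If $a_j$ is outside, then $e^{H_j-\beta}=1$, and $w_{j+1}\ge w_j$ by the definition of $\rho$ and (4).

If $a_j$ is tied, then $w_{j+1}\ge\rho_{m-j-1}(a_j')$ by (4). Put $x=I(a_j)\rho_{m-j-1}(a_j')-\beta$. When $x\le0$, we have $w_{j+1}\ge w_j$ and $e^{H_j-\beta}\le1$. When $x>0$, we have $e^{H_j-\beta}=1+x$ and

$$I(a_j)(w_{j+1}-w_j)\ge x-\log(1+x)\ge x/2-1.$$

This proves (10).

Sum by parts in (9), using $v_{j+1}\le U$ and $e^{H_{m-2}-\beta}\le CU$. The quantity inside the expectation is at least

$$w_0v_0+\sum_{j=0}^{m-3}\big(w_{j+1}-w_j-C\varepsilon e^{H_j-\beta}\big)v_{j+1}+(c_1-C\varepsilon)v_{m-1}^2-w_{m-2}v_{m-1}.$$

Take $\varepsilon$ small. By (10), the sum is at least $-CU$. The last two terms together are at least $-C\log^2U$. Finally, $w_0v_0=\rho_m(p)U-O(\log^2U)$. Hence $R\ge\rho_m(p)U-CU$, and Theorem 3 is proved. □

## 6 Implications

### 6.1 The Initial Price

Simchi-Levi et al. (2014) study the two demand functions $1-p/4$ and $1-p/2$ numerically. They observe that the best initial price can differ from the greedy one, which maximizes prior expected revenue. Corollary 1 identifies the best initial price in a continuous version of their example.

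Let $\varphi_\theta(p)=1-\theta p$, with $\theta$ uniform on $[\frac14,\frac12]$ and $\mathcal P=\{1,1.2,1.4,1.6,1.8\}$. Neighboring prices $p<p'$ tie at $b=1/(p+p')$. The higher one is more informative, and

$$\kappa_b=\frac{4p(p'-p)}{p'(p+p')}.$$

From the lowest pair upward, these weights are about $0.303$, $0.264$, $0.233$ and $0.209$.

Fix an odd $m\ge5$. Starting at the higher price of a pair raises $j_b$ for that pair from $(m+1)/2$ to $(m+3)/2$, and leaves the other pairs unaffected. For all sufficiently large $n$, the optimal initial price is therefore $1.2$, whereas the greedy price is $1.4$. The terms that decide this comparison grow very slowly, so the conclusion is an asymptotic one.

### 6.2 Two Features That Cannot Be Dropped

**Proposition 1.** *Fix $m\ge1$. In each of the following cases, every policy with $m$ changes has Bayesian regret at least $cn^{1/(m+1)}$.*

*(i) Assumptions 1–3 hold, but the dates at which the price may change are fixed in advance.*

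*(ii) The dates are free, but $\varphi_\theta(p)=\theta_1-\theta_2p$ with both coefficients unknown. The prior has a density bounded away from zero near a point where exactly two prices are optimal and all purchase probabilities lie in $(0,1)$.*

The polylogarithmic rates thus require the seller to choose when to move. They also rely on her being able to resolve a tie without moving.

## 7 Conclusion

A few price changes remain nearly as good as unlimited ones for a continuum of demand functions, provided prices lie on a ladder and each price identifies the single unknown parameter. Under our regularity assumptions, three changes give regret of order $\log n\log\log n$, and four attain the best leading constant available to any fixed budget. Further changes act through the iterated logarithm known from finitely many hypotheses.

We have not determined the constants for $m\le2$ or the $O(\log n)$ remainder. The results also leave open limited inventory and ladders that become finer as $n$ grows.

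## Appendix

*Proof of Lemma 1.* Put $x=n\mu^2$. Both claims are trivial if $x<1$, and it suffices to treat deterministic policies. We use induction on $k$. A fixed price is wrong under one of $\pm\mu$, so $y\ge cx$ when $k=0$.

Let $k\ge1$, and say the initial price is wrong under $+\mu$. Let $\tau$ be the length of the first run and put $z=\mu^2\mathbb E_\mu\tau$. Then $z\le Cy$. If the initial price is outside, then $z\le C\mu y$.

Let $y^*$ be the least value of $y(\mu)$ over policies with $k-1$ changes and horizon $\lceil n/2\rceil$. By induction, $1+y^*\ge c\log^{(k-1)}x$.

The Bretagnolle–Huber inequality states that $\sum_\omega\min\{P(\omega),Q(\omega)\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Lemma 2.6). Apply it, with (1), to the histories up to $\tau$ under $\pm\mu$. Histories with $\tau>n/2$ have $\mathbb P_\mu$-probability at most $2z/x$. After any other history, the two conditional regrets sum to at least $y^*/\mu$. Therefore

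$$y\ge\big(\tfrac12e^{-Cz}-2z/x\big)y^*.\tag{11}$$

If $2z/x\ge\frac14e^{-Cz}$, then $x\le e^{C(1+y)}$. Otherwise (11) gives $1+y^*\le e^{C(1+y)}$. In both cases $\log^{(k-1)}x\le e^{C(1+y)}$, which proves (i).

For (ii), either $\mu y\ge c$, or $z$ is so small that (11) gives $y\ge y^*/4$. □

*Proof of Lemma 2.* Write $y_i=y(\mu_i)$. By (1), choose $\epsilon\in(0,1)$ so that $\mathbb P_{\pm\mu_i}$ are within total variation $\frac14$ of $\mathbb P_0$ at time $s_i=\lfloor\epsilon4^i\rfloor$. In each of the first $s_i+1$ periods, the probabilities of a wrong price under $\mu_i$ and $-\mu_i$ sum to at least $\frac12$. Hence $y_i\ge c$. Also, for one choice of $\nu=\pm\mu_i$, the price $p_{s_i+1}$ is wrong with $\mathbb P_\nu$-probability at least $\frac14$.

Put $t_i=\lceil K(1+y_i)4^i\rceil$, and suppose first that $t_i\le n$. Let $E_i$ be the event that $p_{t+1}\ne p_t$ for some $s_i<t<t_i$. Then

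$$y_i\ge c\mu_i^2(t_i-s_i)\big(\tfrac14-\mathbb P_\nu(E_i)\big),$$

so $\mathbb P_\nu(E_i)\ge\frac18$ when $K$ is large. The data processing inequality and (1) give

$$\mathbb P_\nu(E_i)\log\frac1{\mathbb P_0(E_i)}\le\log2+C\mu_i^2t_i.$$

Hence $\mathbb P_0(E_i)\ge e^{-C(1+y_i)}$.

A change at time $t$ contributes to $E_i$ only if $\epsilon4^i<t<t_i$. For such $i$ we have $1/(1+y_i)\le C4^i/t$, and these bounds sum to at most $C$. Thus $\sum_i\mathbf 1_{E_i}/(1+y_i)\le Cm$ on every path.

The indices with $t_i>n$ satisfy $1/(1+y_i)\le C4^i/n$, and these bounds also sum to at most $C$. Altogether

$$\sum_i\frac{e^{-C(1+y_i)}}{1+y_i}\le Cm.$$

Enlarging the constant in the exponent finishes the proof. □

*Proof of Theorem 2, upper bound for $m=1$.* After localization, keep the initial price. Put $J=\lfloor\log_8n\rfloor$ and $t_i=\lceil K4^i(1+J-i)\rceil$ for $0\le i\le J$. Stop at the first $t_i$ with $|\bar Z_{t_i}|\ge2^{-i-3}$, or at $t_J$ if there is none. Then post the tied price indicated by the sign of $\bar Z$.

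Let $2^{-l-1}<|\mu|\le2^{-l}$ with $l\le J$. By (2), the expected stopping time is at most

$$t_l+\sum_{l\le i<J}t_{i+1}e^{-cK4^{i-l}}\le Ct_l.$$

For large $K$, the probability of choosing the wrong price is at most

$$\sum_{i\le J}e^{-cK(1+J-i)(1+4^{i-l})}\le\sum_ie^{-2(J-l+|i-l|)}\le Ce^{-2(J-l)}.$$

These parameters therefore contribute at most $C2^l(1+J-l)+Cn4^{-l}e^{-2(J-l)}$ to the Bayesian regret. The sum over $l\le J$ is at most $C(2^J+n4^{-J})\le Cn^{1/3}$.

The parameters with $|\mu|\le2^{-J-1}$ have prior mass at most $C2^{-J}$ and regret at most $C(4^J+n2^{-J})$. They contribute the same order. □

*Proof of Theorem 2, upper bound for $m\ge\sqrt U$.* Constants here do not depend on $m$. Put $H=\log(2+U/m)$. After localization, move to a tied price and divide time into blocks of lengths $2^s$, for $s=0,1,\dots$. If the average $\bar Z$ of $Z/I$ over block $s$ satisfies $\pm\bar Z\ge\sqrt{KH2^{-s}}$, the block *signals* $p^\pm$, and that price is used next. Otherwise the price is kept. Once this rule has made $m-3$ changes, continue with Heuristic A, using two changes and $h_i=\log U$.

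Let $2^{-l-1}<|\mu|\le2^{-l}$ with $l\le N$, and imagine that the block rule is never abandoned. Block $s+1$ has the wrong price only if block $s$ fails to signal the right one. Once $2^s\ge CH4^l$, this has probability at most $e^{-c2^s4^{-l}}$. The block rule therefore has regret at most $C2^lH$.

For large $K$, each block signals the wrong price with conditional probability at most $e^{-cKH}\le m/(100U)$. There are at most $2U$ blocks, so the number $F$ of wrong signals satisfies $\mathbb E_\mu e^F\le e^{m/25}$. The rule makes at most $2F+1$ changes. Heuristic A is thus reached with probability at most

$$e^{m/25-(m-4)/2}\le C/\log U,$$

and it then costs at most $C2^l\log U$.

The local regret is at most $C2^lH$ in total. For $|\mu|\le2^{-N-1}$ it is at most $C\sqrt n$. Integrating against the prior gives $CUH$. □

*Proof of Lemma 3.* Given the past, $Z_t$ takes two values, and the probability of the larger one increases with $\mu$. For $0\le\lambda\le1$ and $\mu\ge0$, we therefore have, conditionally,

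$$\log\mathbb E_\mu e^{-\lambda Z_t}\le\log\mathbb E_0e^{-\lambda Z_t}\le\tfrac12\lambda^2(1+C\lambda)I(p_t).$$

So $M_t=\exp\big(-\lambda S_t-\frac12\lambda^2(1+C\lambda)V_t\big)$ is a supermartingale with $M_0\le1$.

Cover $[A,A']$ by at most $C(1+\log(A'/A))\sqrt H$ intervals $[v,v(1+H^{-1/2})]$ with $v\ge U$. For one such interval take $\lambda=\sqrt{2H/v}$, and note that $H\lambda=o(1)$. If the boundary is crossed when $V_t=vz^2$ lies in this interval, then

$$\log M_t\ge2Hz-Hz^2-o(1)=H-H(z-1)^2-o(1)\ge H-2.$$

By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{2-H}$. Sum over the intervals. □

*Proof of Lemma 4.* Put $u_0=U/\log U$. Since $Hu_0\le CU$, we may assume $v\ge u_0$. For $u\in[u_0,v]$ let

$$h(u)=H-K+2\log(u/U),$$

where the constant $K$ will depend on $\varepsilon$. For large $n$ we have $H/2\le h(u)\le H$.

Write $\mu=\mu(u)$. Let $L_t$ be the likelihood ratio of $\mu$ to $0$ after $t$ observations, and put $L=L_T$. By Wald's identity, $\mathrm{kl}_a(\mu)\mathbb E_\mu T=\mathbb E_\mu\log L$. The integrand in the lemma is therefore at least

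$$h(u)-\mathbb E_\mu\big(h(u)-\log L\big)^+.$$

Since $\mathbb E_\mu L^{-1}=1$, we have $\mathbb E_\mu(-\log L)^+\le1$. An event $E$ thus contributes at most $1+h(u)\,\mathbb P_\mu(E,\ \log L\le h(u))$ to the last expectation. We split that expectation according to $T$.

- The event $\mu^2T\le U^{-2}$ is the event $u\le v'$. By (1), its $\mathbb P_\mu$-probability is at most $\mathbb P_0(u\le v')+C/U$.
- Under $\mu$, the increments of $\log L_t$ have size at most $C|\mu|$ and mean at least $c\mu^2$. By (2), $\mathbb P_\mu(\mu^2T>U^2,\ \log L\le H)\le e^{-cU^2}$.
- In the remaining case, $u$ lies in the random window $W=\{u\in[u_0,v]:U^{-2}<\mu(u)^2T\le U^2\}$. Here we change measure to $\mathbb P_0$.

The integrand is consequently at least

$$h(u)\,\mathbb P_0(u>v')-\mathbb E_0\big[L(h(u)-\log L)^+;\ u\in W\big]-3.\tag{12}$$

Because $\int_0^U|\log(u/U)|\,du=U$, the first and last terms of (12) integrate over $[u_0,v]$ to at least $\mathbb E_0[H(v-v')]-(K+C)U$.

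It remains to bound the integral of the middle term on each path. The window $W$ has length at most $4\log U$. If it is nonempty, then $v'\ge u_0-4\log U$, and $u\le2v'$ throughout $W$. Hence $h(u)\le h$ on $W$, where

$$h:=H-K+2\log(2v'/U)\ge H/2.$$

We claim that

$$\int_WL(h-\log L)^+du\le Ce^h/\sqrt h,\tag{13}$$

with $C$ independent of $K$. The right side is at most $Ce^{-K}e^{H-\beta}v'^2/U$. Choosing $K$ large then proves the lemma.

To prove (13), fix the observations. Let $\eta>0$ be the absolute difference between the log-odds of a purchase under $\mu$ and under $0$. Then

$$\log L=\eta Y-T\Lambda(\eta),$$

where $Y$ does not depend on $\eta$, $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''\asymp1$. Regard $f=\log L$ as a function of $z=\log\eta$, and note that $dz/du\asymp1$. With $G=T(\eta\Lambda'(\eta)-\Lambda(\eta))>0$, we have

$$\frac{df}{dz}=f-G,\qquad\frac{d\log G}{dz}\asymp1.$$

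For an integer $1\le i\le h/16$, consider the set where $h-i\le f\le h$. Its points with $|G-h|\le2\sqrt{ih}$ have measure at most $C\sqrt{i/h}$, by the second relation. At its other points, $|df/dz|\ge\sqrt{ih}$. Since $f$ is concave in $\eta$, it has at most two monotone pieces, so these points have measure at most $2i/\sqrt{ih}$.

The region where $f\ge h-\lfloor h/16\rfloor$ therefore contributes at most

$$\sum_{i\ge1}i\,e^{h-i+1}\cdot C\sqrt{i/h}\le Ce^h/\sqrt h.$$

On the rest of $W$ the integrand is at most $Che^{15h/16}$, and $W$ has length at most $Ch$. This proves (13). □

*Proof of Proposition 1.* (i) Let the dates be $t_1\le\dots\le t_m$, with $t_0=0$ and $t_{m+1}=n$. The price in $(t_j,t_{j+1}]$ is determined at time $t_j$. By (1), for $0<\mu\le c/\sqrt{t_j+1}$, its probabilities of being wrong under $\pm\mu$ sum to at least $\frac12$. Each of these periods thus has Bayesian regret at least $c/(t_j+1)$. The total is at least

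$$c\sum_{j=0}^m\Big(\frac{t_{j+1}+1}{t_j+1}-1\Big)\ge c\big(n^{1/(m+1)}-1\big).$$

(ii) The two optimal prices $p,p'$ tie on the line $\theta_1=\theta_2(p+p')$. Take a short segment of this line around the given point. For each price $a$, the direction $e_a=\pm(a,1)$ leaves $\varphi_\theta(a)$ unchanged. It is transversal to the line, since $a=p+p'$ would have zero demand. Choose its sign so that $a$ loses at least $c\mu$ per period at $\theta+\mu e_a$, for $\theta$ on the segment and small $\mu>0$.

Put $t_0=0$ and $t_j=\lfloor n^{j/(m+1)}\rfloor$ for $1\le j\le m+1$. On every path, the price is constant on one of the $m+1$ intervals $(t_j,t_{j+1}]$. So there is a pair $(j,a)$ such that, for a fixed positive fraction of the points $\theta$ on the segment, the price equals $a$ throughout $(t_j,t_{j+1}]$ with probability at least $c$.

Given $\mathcal F_{t_j}$, the probability of this event depends on $\theta$ only through $\varphi_\theta(a)$. By Pinsker's inequality, the event keeps probability at least $c/2$ at $\theta+\mu e_a$ for $0<\mu\le c'/\sqrt{t_j+1}$. The regret there is at least $c\mu(t_{j+1}-t_j)$. Integrating over $\theta$ and $\mu$ gives

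$$c\,\frac{t_{j+1}-t_j}{t_j+1}\ge cn^{1/(m+1)}.\qquad□$$
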